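# Global Convergence of Variable Projection for Multi-Snapshot Spike Deconvolution below the Rayleigh Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variable projection objective for multi-snapshot spike deconvolution is known to be convex near the ground truth when the spikes are well separated. Its global geometry is studied here, with no minimum separation. For uncorrelated sources, the objective is shown to be free of spurious local minima on a search window, for all locations and powers, if and only if the interpolation weights of the point spread function (PSF) alternate in sign. This condition is proved for every PSF on windows shorter than half the Rayleigh length. The critical length is exactly the Rayleigh length for the Dirac PSF, and it is infinite for a Gaussian PSF sampled in time. The landscape result is extended to finitely many noisy snapshots and to several distant windows. Gradient descent is shown to reach the global minimizer from every initialization with distinct entries. For a cluster of spikes, the number of snapshots required matches a minimax lower bound in both the separation and the noise level.

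## 1 Introduction

### 1.1 Problem Formulation

Suppose that $K$ spikes at distinct locations $\tau_1,\dots,\tau_K$ are blurred by a known real PSF $g$. They are observed in $L$ snapshots through $N\ge K+1$ Fourier samples:
$$
\mathbf Y=[\mathbf a(\tau_1),\dots,\mathbf a(\tau_K)]\,\mathbf X+\mathbf Z,\qquad [\mathbf a(t)]_i=\hat g(f_i)e^{-\mathsf j2\pi f_it},\qquad f_i=\frac{2i-N-1}{2T}. \tag{1}
$$
Here $\mathbf X\in\mathbb C^{K\times L}$ holds the amplitudes, $\mathbf Z$ is noise, and $\hat g(f_i)\neq0$ for $1\le i\le N$. The bandwidth is $B=N/T$, and $1/B$ is the Rayleigh length. Variable projection [2] eliminates the amplitudes from the least-squares fit and minimizes
$$
\ell(\boldsymbol\gamma)=\frac1{2L}\|\mathbf P_{\boldsymbol\gamma}^\perp\mathbf Y\|_{\mathrm F}^2, \tag{2}
$$
where $\mathbf P_{\boldsymbol\gamma}^\perp$ projects onto the orthogonal complement of $\mathbf a(\gamma_1),\dots,\mathbf a(\gamma_K)$. We call the $\gamma_j$ *nodes*.

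A global analysis must allow nodes to meet. The *Newton vectors* of a tuple $S=(s_1,\dots,s_m)$ are the divided differences $\mathbf a[s_1],\mathbf a[s_1,s_2],\dots,\mathbf a[s_1,\dots,s_m]$. For distinct entries they span the same space as the $\mathbf a(s_i)$. We define $\mathbf P_S^\perp$ through them in all cases.

A *dictionary* $\mathbf a:J\to\mathbb C^N$ on an open interval is *admissible* if it is real analytic, its kernel $\varphi(s,t)=\mathbf a(s)^{\mathsf H}\mathbf a(t)$ is real, and the Newton vectors of every tuple of length at most $N$ are linearly independent. Then $\ell$ is real analytic and symmetric on $J^K$. The dictionary (1) is admissible when $|J|\le T$, because $|\hat g|$ is even and confluent Vandermonde matrices have full rank. All dictionaries below are admissible.

Kalra, Ferreira Da Costa and Lee [1] quantify a neighborhood of $\boldsymbol\tau$ on which (2) is convex. They ask for a description of the larger region from which gradient descent converges. We determine, for uncorrelated sources, when the whole search window is such a region.

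### 1.2 Related Work

The theorem of [1] allows general amplitudes. It requires a separation that exceeds the Rayleigh length and grows with the dynamic range, and an initial error below half the separation. The analyses of least squares in [3, 4, 5] are also local. Global guarantees for separated spikes have been obtained by initializing with ESPRIT [6] or by working with the MUSIC function [7]. The small volume of the known basins is cited in [7] as an obstacle to least squares without such an initialization. Below the Rayleigh length, the accuracy of subspace methods and the minimax rates have been studied in [8, 9]. Those results do not describe the landscape of (2).

Total positivity [13] underlies convex recovery of positive spikes without separation [10]. For a single target function, counting the zeros of the residual is a classical way to study critical points [11]. That argument uses the vanishing of the residual's derivative at each node. With several snapshots, only one weighted sum of these derivatives vanishes, so the count is unavailable. For rational approximation in the Hardy space with free complex poles, uniqueness of the critical point at the true degree is known [12].

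We use several classical ideas. Moving two adjacent nodes apart is modeled on the proof that the zeros of an orthogonal polynomial are separated by its measure [16]. The Wronskian test of Lemma 4 is due to Pólya and Karlin [13, 14], and the binomial kernel is the one studied in [15]. The lower bound uses moment matching, as for Gaussian mixtures [18]. To our knowledge, convergence for (2) from arbitrary initializations has not been established before.

### 1.3 Contributions

1. **Characterization of the global landscape.** For uncorrelated sources, one sign condition on the kernel is necessary and sufficient for the absence of spurious local minima (Theorem 1).
2. **Critical window length.** The condition holds for every PSF up to an explicit, sharp length that does not depend on the number of spikes (Theorem 2).
3. **Convergence from every initialization.** The landscape persists under noise, weak correlation and distant clusters (Theorem 3). Gradient descent then finds the global minimizer from every starting point with distinct entries (Theorem 4). General saddle-avoidance results [17] give only almost every starting point.
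4. **Optimal number of snapshots.** For a cluster, global convergence holds as soon as the spikes are statistically resolvable, up to constants (Theorem 5).

### 1.4 Mathematical Notation

The tuple $(S,u)$ is $S$ with $u$ appended, and $\pi_S(t)=\prod_{s\in S}(t-s)$. The empty tuple is allowed. A *window* is a compact interval in $J$. The norm $\|F\|_{C^2}$ bounds $F$ and its first two derivatives on the domain under consideration.

A point $\boldsymbol\gamma$ of a box is *stationary* for $F$ if $\nabla F(\boldsymbol\gamma)^{\mathsf T}(\boldsymbol\gamma'-\boldsymbol\gamma)\ge0$ for all $\boldsymbol\gamma'$ in the box. A stationary point is an *unstable collision* if two nodes $\gamma_i=\gamma_j$ lie in the interior of their window and $(\mathbf e_j-\mathbf e_i)^{\mathsf T}\nabla^2F(\boldsymbol\gamma)(\mathbf e_j-\mathbf e_i)<0$. Such a point is not a local minimizer.

### 1.5 Organization of the Paper

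Section 2 states the results, and Section 3 illustrates their scope. Section 4 contains the key lemmas and Section 5 the proofs. Section 6 lists open questions. Appendix A states the results quoted from the literature.

## 2 Main Results

For a tuple with $|S|\le N$, define the *reduced kernel*
$$
h_S(s,t)=\mathbf a[S,s]^{\mathsf H}\,\mathbf P_S^\perp\,\mathbf a[S,t].
$$
It is real, symmetric and analytic. It vanishes when $|S|=N$, and $h_S(t,t)>0$ otherwise. Newton's interpolation formula gives
$$
\mathbf P_S^\perp\mathbf a(t)=\pi_S(t)\,\mathbf P_S^\perp\mathbf a[S,t],\qquad d_S(t):=\|\mathbf P_S^\perp\mathbf a(t)\|^2=\pi_S(t)^2h_S(t,t). \tag{3}
$$

**Definition.** The dictionary *alternates to order $n$* on an interval if $h_S(s,t)>0$ whenever $s$, $t$ and the entries of $S$ lie in the interval and $|S|\le\min(n,N-1)$. It *alternates* if this holds for all $n$.

For distinct nodes $(S,u)$, the coefficient of $\mathbf a(u)$ in the best approximation of $\mathbf a(t)$ is $\pi_S(t)h_S(u,t)/(\pi_S(u)h_S(u,u))$. Alternation thus says that these interpolation weights have the signs of the Lagrange polynomials.

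### 2.1 Global Geometry for Uncorrelated Sources

Let $\mathbf R=\mathbf X\mathbf X^{\mathsf H}/L$, with powers $p_k=R_{kk}>0$. If $\mathbf R$ is diagonal and $\mathbf Z=\mathbf 0$, then $\ell$ equals
$$
\ell_0(\boldsymbol\gamma)=\frac12\sum_{k=1}^Kp_k\,d_{\boldsymbol\gamma}(\tau_k). \tag{4}
$$
Up to an additive constant, $\ell_0$ is also the expectation of $\ell$ for uncorrelated zero-mean sources in independent white noise of any variance.

**Theorem 1 (Characterization).** *The following are equivalent.*

*(i) The dictionary alternates on $J$.*

*(ii) For every window $I\subset J$, every $K\le N-1$, all distinct $\tau_1,\dots,\tau_K$ in the interior of $I$ and all positive powers, the only local minimizers of $\ell_0$ on $I^K$ are the permutations of $\boldsymbol\tau$.*

*In that case, every other stationary point is an unstable collision.*

The kernel of (1) is translation invariant. Let $D(g)$ be the largest length of an open interval on which (1) alternates.

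**Theorem 2 (Critical length).**

*(a) Every PSF satisfies*
$$
\frac{T}{2(N-1)}\le D(g)\le\frac T2,
$$
*and the lower bound is the infimum over all PSFs.*

*(b) The Dirac PSF has $D(g)=T/N=1/B$. If $|\hat g(f_i)|^2=\binom{N-1}{i-1}$, then $D(g)=T/2$.*

*(c) Let $g$ be Gaussian. For any distinct times $t_1,\dots,t_N$, the dictionary $\mathbf a(t)=(g(t_i-t))_{i\le N}$ is admissible and alternates on $\mathbb R$. The dictionary (1) alternates to any given order on any given window once $T$ and $B$ are large enough.*

The proofs are in Sections 5.1 and 5.2.

**Interpretation.** A window shorter than $D(g)$ has no spurious minimum, however close or unequal the spikes are. Every longer window has a spurious minimum for some configuration. The length $D(g)$ always exceeds $1/(2B)$, whatever the shape of the spectrum.

### 2.2 Finite Data and Several Clusters

Let $I_1,\dots,I_M$ be disjoint windows, where $I_m$ contains $K_m\ge1$ spikes and $\sum_mK_m=K$. Put $\lambda=\max_mK_m$ and $\mathcal I=\prod_mI_m^{K_m}$. Permutations are understood to act within windows.

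Assume that the dictionary alternates to order $K_m+1$ on each $I_m$. By compactness there is $\Lambda\ge1$ such that, on each $I_m$,
$$
|I_m|\le\Lambda,\qquad\|\mathbf a^{(i)}\|\le\Lambda\ \ (0\le i\le\lambda+2),\qquad h_S\ge1/\Lambda\ \ (|S|\le K_m). \tag{5}
$$
The constants $c,C,\eta>0$ below depend only on $K$ and $\Lambda$.

Let $\Delta\in(0,1]$ be a lower bound on the distance from each spike to the other spikes of its window and to the endpoints of that window. Let $(\chi-1)\Delta$ be the largest diameter of the set of spikes in one window, and put
$$
Q=\chi^{\lambda-1}\sqrt{p_{\max}/p_{\min}}.
$$
For a regularly spaced cluster with comparable powers, $Q$ stays bounded as $\Delta\to0$.

Let $\mu$ be the maximum of $|\mathbf a^{(i)}(s)^{\mathsf H}\mathbf a^{(j)}(t)|$ over $i,j\le\lambda+2$ and $s,t$ in different windows, with $\mu=0$ if $M=1$. Source correlation and noise are measured by
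$$
\theta=\max_{k\ne l}\frac{|R_{kl}|}{\sqrt{p_kp_l}},\qquad\zeta_1=\max_k\frac{\|\mathbf Z\mathbf X^{\mathsf H}\mathbf e_k\|}{L\sqrt{p_k}},\qquad\zeta_2=\min_{b\in\mathbb R}\Big\|\frac{\mathbf Z\mathbf Z^{\mathsf H}}L-b\mathbf I\Big\|.
$$

**Theorem 3 (Landscape for finite data).** *There is $\eta>0$ with the following property. If*
$$
\mu\le\eta,\qquad Q\theta\le\eta,\qquad Q\zeta_1\le\eta\sqrt{p_{\min}}\,\Delta^{\lambda},\qquad\zeta_2\le\eta\,p_{\min}\Delta^{2\lambda-1}, \tag{6}
$$
*then $\ell$ has exactly one local minimizer $\boldsymbol\gamma_\star$ on $\mathcal I$, up to permutation. It is interior, its Hessian is positive definite, and every other stationary point is an unstable collision. With the entries suitably ordered,*
$$
\|\boldsymbol\gamma_\star-\boldsymbol\tau\|_2\le C\Big(\frac{\zeta_1}{\sqrt{p_{\min}}\,\Delta^{\lambda-1}}+\frac{\zeta_2}{p_{\min}\Delta^{2\lambda-2}}\Big). \tag{7}
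$$

The proof is in Section 5.3. For $\ell_0$ on one window, (6) holds automatically.

### 2.3 Global Convergence of Gradient Descent

Let $\Pi$ be the projection onto $\mathcal I$, and let $\nu=\max_{\mathcal I}\|\nabla^2\ell\|$. Consider
$$
\boldsymbol\gamma^{(n+1)}=\tfrac12\boldsymbol\gamma^{(n)}+\tfrac12\Pi\big(\boldsymbol\gamma^{(n)}-2\alpha\nabla\ell(\boldsymbol\gamma^{(n)})\big),\qquad0<\alpha\le\frac1{2\nu}. \tag{8}
$$
This is gradient descent with step $\alpha$, except that a node never moves more than halfway to an endpoint of its window.

**Theorem 4 (Global convergence).** *Assume (6). From every $\boldsymbol\gamma^{(0)}\in\mathcal I$ with distinct entries, the iterates (8) converge to a permutation of $\boldsymbol\gamma_\star$, eventually at a linear rate. If $M=1$, the projection is never active, so (8) is plain gradient descent.*

The proof is in Section 5.4.

### 2.4 Number of Snapshots

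Now let all entries of $\mathbf X$ and $\mathbf Z$ be independent circular Gaussians. The entries of $\mathbf Z$ have variance $\sigma^2>0$. In this subsection, $p_k$ denotes the variance of the entries in row $k$ of $\mathbf X$.

**Theorem 5 (Optimal sample size).**

*(a) Suppose that $\mu\le\eta$, $u>0$ and*
$$
L\ge C(N+u)\Big(Q^2+\frac{Q^2\sigma^2}{p_{\min}\Delta^{2\lambda}}+\frac{\sigma^4}{p_{\min}^2\Delta^{4\lambda-2}}\Big). \tag{9}
$$
*With probability at least $1-2e^{-u}$, the conclusions of Theorems 3 and 4 hold and $\|\boldsymbol\gamma_\star-\boldsymbol\tau\|_2<\Delta/4$.*

*(b) Let $M=1$ and $(K+2)\Delta\le|I_1|$. There are two configurations of $K$ spikes with spacing $\Delta$, $p_{\min}=1$ and $Q\le C$ with the following property. If*
$$
L\le c\Big(\frac{\sigma^2}{\Delta^{2K}}+\frac{\sigma^4}{\Delta^{4K-2}}\Big),
$$
*then every estimator of the ordered locations has error at least $\Delta/4$ with probability at least $1/3$ under one of the two.*

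The proof is in Section 5.5.

**Interpretation.** For fixed $K$, $N$, $\Lambda$ and $Q$, the two bounds have the same dependence on $\Delta$ and $\sigma$. In this minimax sense, dispensing with a spectral initialization inside the window costs at most a constant factor in the number of snapshots.

## 3 Examples

### 3.1 Several clusters on a long torus

Fix $B$, $K$ and a window length below $1/(2B)$. Assume that $|\hat g|^2$ is positive and of bounded variation on $[-B/2,B/2]$, and divide (1) by $\sqrt T$. The derivatives of $\varphi$ are then Riemann sums for those of
$$
\varphi_\infty(s,t)=\int_{-B/2}^{B/2}|\hat g(f)|^2e^{\mathsf j2\pi f(s-t)}\,df,
$$
and they converge locally uniformly as $N\to\infty$. The proof of the lower bound in Theorem 2(a) applies to $\varphi_\infty$ as well. Hence one value of $\Lambda$ serves all $N$.

Summation by parts bounds each derivative of $\varphi$ by $C'/(T|\sin(\pi(s-t)/T)|)$, with $C'$ independent of $N$. Thus $\mu\le\eta$ once the windows are a certain distance apart on the torus. That distance does not depend on $N$, $\Delta$ or the amplitudes.

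### 3.2 Enlarging the window by tapering

Multiplying row $i$ of $\mathbf Y$ by $\binom{N-1}{i-1}^{1/2}/|\hat g(f_i)|$ raises the critical length of any PSF to $T/2$. The tapered noise $\mathbf Z$ is colored. If its covariance $\boldsymbol\Sigma$ is known, one may subtract $\frac12\operatorname{tr}(\mathbf P_{\boldsymbol\gamma}^\perp\boldsymbol\Sigma)$ from $\ell$. Theorems 3 and 4 then hold with $\zeta_2=\|\mathbf Z\mathbf Z^{\mathsf H}/L-\boldsymbol\Sigma\|$, because the subtraction affects only the term $e_0$ in (17).

### 3.3 Strong correlation creates spurious minima for every PSF

Take $N\ge3$, $K=2$, $\mathbf Z=\mathbf 0$, $\boldsymbol\tau=(t_0,t_0+\Delta)$ and $\mathbf R=\begin{pmatrix}1&-4\\-4&17\end{pmatrix}$. Put $\gamma_j=t_0+\Delta u_j$. By (3), as $\Delta\to0$ the function $\Delta^{-4}\ell$ converges locally uniformly to a positive multiple of the coercive function
$$
F(\mathbf u)=\big(\pi_{\mathbf u}(0)-4\pi_{\mathbf u}(1)\big)^2+\pi_{\mathbf u}(1)^2.
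$$
On the line $u_1+u_2=8/3$ we have $\pi_{\mathbf u}(0)-4\pi_{\mathbf u}(1)=\frac43+\frac34(u_1-u_2)^2$, so $F\ge16/9$ there. This line separates the ground truth $(0,1)$ from the point $(2,2)$, where $F=1$. For small $\Delta$, the objective therefore has a local minimizer on the wrong side of the line. Some bound on $\theta$ is necessary in Theorem 3.

## 4 Key Technical Lemmas about the Reduced Kernel

For $|S|\le N-1$, write $r_S(s,t)=h_S(s,t)/\sqrt{h_S(s,s)h_S(t,t)}\in[-1,1]$.

**Lemma 1.** *Let $|S|\le N-1$. Then*
$$
(s-u)(t-u)\,h_{S,u}(s,t)=h_S(s,t)-\frac{h_S(s,u)h_S(u,t)}{h_S(u,u)}, \tag{10}
$$
$$
\partial_u\,d_{S,u}(t)=-2\,\pi_S(t)^2\,(t-u)\,\frac{h_S(u,t)}{h_S(u,u)}\,h_{S,u}(u,t). \tag{11}
$$
*If $s\le u\le t$ and $h_{S,u}(s,t)\ge0$, then*
$$
r_S(s,t)\le r_S(s,u)\,r_S(u,t). \tag{12}
$$

*Proof.* Put $\mathbf b(t)=\mathbf P_S^\perp\mathbf a[S,t]$. Appending $u$ adds the direction $\mathbf b(u)$ to the span of the Newton vectors. Since $(t-u)\mathbf a[S,u,t]=\mathbf a[S,t]-\mathbf a[S,u]$, we get
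$$
(t-u)\,\mathbf P_{S,u}^\perp\mathbf a[S,u,t]=\mathbf b(t)-\frac{h_S(u,t)}{h_S(u,u)}\mathbf b(u).
$$
Taking inner products gives (10). Inequality (12) follows because the left side of (10) is then nonpositive. By (3) and (10),
$$
d_{S,u}(t)=\pi_S(t)^2\Big(h_S(t,t)-\frac{h_S(u,t)^2}{h_S(u,u)}\Big)=d_S(t)\big(1-r_S(u,t)^2\big). \tag{13}
$$
Its derivative in $u$ is
$$
-2\pi_S(t)^2\frac{h_S(u,t)}{h_S(u,u)}\Big(\partial_1h_S(u,t)-\frac{\partial_1h_S(u,u)\,h_S(u,t)}{h_S(u,u)}\Big),
$$
where $\partial_1$ acts on the first argument. Differentiating (10) in $s$ at $s=u$ identifies the bracket as $(t-u)h_{S,u}(u,t)$. ∎

Under alternation, (11) says that every spike attracts every node. The difficulty is that these attractions might cancel. The next two lemmas exclude this. In both, $n\le N-1$, the dictionary alternates to order $n+1$ on a window $I$, and the constants depend only on $n$ and on a bound $\Lambda$ as in (5).

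**Lemma 2 (Opening a gap).** *Let $\boldsymbol\gamma=(S,u,v)\in I^n$ with $u<v$, and put $\psi(x)=\sqrt{h_S(x,x)/h_{\boldsymbol\gamma}(x,x)}$. For every $t\in I\setminus(u,v)$,*
$$
\frac{\psi(v)\,\partial_vd_{\boldsymbol\gamma}(t)-\psi(u)\,\partial_ud_{\boldsymbol\gamma}(t)}{v-u}\le-c\,|\pi_S(t)\,\pi_{\boldsymbol\gamma}(t)|. \tag{14}
$$

*Proof.* Put $r=r_S(u,v)$, $x=r_S(u,t)$ and $y=r_S(v,t)$. By (10),
$$
(v-u)(t-u)\,h_{S,u}(v,t)=\sqrt{h_S(v,v)h_S(t,t)}\,(y-rx),\qquad(v-u)^2h_{S,u}(v,v)=h_S(v,v)(1-r^2).
$$
In particular $0<r<1$. The same identities hold with $(u,x)$ and $(v,y)$ exchanged. Define
$$
\xi_v=\frac{y-rx}{1-r^2},\qquad\xi_u=\frac{x-ry}{1-r^2}.
$$
By these identities and alternation, $\xi_v$ has the sign of $t-u$, and $\xi_u$ has the sign of $v-t$. Moreover $\xi_u+\xi_v=(x+y)/(1+r)\ge c$.

Apply (11) to each of the nodes $u$ and $v$, and substitute the identities above. The left side of (14) becomes
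$$
-2\,\pi_S(t)^2(t-u)(t-v)\sqrt{h_S(t,t)\,h_{\boldsymbol\gamma}(t,t)}\;\big[\xi_u\,r_{\boldsymbol\gamma}(u,t)+\xi_v\,r_{\boldsymbol\gamma}(v,t)\big].
$$
If $t\ge v$, then $\xi_u\le0$, and (12) gives $r_{\boldsymbol\gamma}(u,t)\le r_{\boldsymbol\gamma}(v,t)$. The bracket is therefore at least $(\xi_u+\xi_v)\,r_{\boldsymbol\gamma}(v,t)\ge c$.

If $t\le u$, then $\xi_v\le0$ and $r_{\boldsymbol\gamma}(v,t)\le r_{\boldsymbol\gamma}(u,t)$. The bracket is at least $(\xi_u+\xi_v)\,r_{\boldsymbol\gamma}(u,t)\ge c$.

In both cases $\pi_S(t)^2(t-u)(t-v)=|\pi_S(t)\pi_{\boldsymbol\gamma}(t)|$. ∎

To include collisions, let $F$ be a $C^2$ function that is symmetric in $\gamma_i$ and $\gamma_j$. Then $\partial_jF-\partial_iF$ vanishes at the point $\bar{\boldsymbol\gamma}$ where both nodes are replaced by their mean. With $\mathbf e=(\mathbf e_j-\mathbf e_i)/\sqrt2$, it follows that
$$
\partial_jF-\partial_iF=(\gamma_j-\gamma_i)\,\mathcal C_{ij}F,\qquad\mathcal C_{ij}F(\boldsymbol\gamma):=\int_0^1\mathbf e^{\mathsf T}\nabla^2F\big(\bar{\boldsymbol\gamma}+s(\boldsymbol\gamma-\bar{\boldsymbol\gamma})\big)\,\mathbf e\,ds. \tag{15}
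$$

**Lemma 3 (Common descent).** *Let $\tau_1<\dots<\tau_n$ lie in the interior of $I$, and let $\boldsymbol\gamma\in I^n$. There are a tuple $S$, obtained by deleting one or two entries of $\boldsymbol\gamma$, and a linear functional $\mathcal D$ on the symmetric $C^2$ functions on $I^n$, with the following properties.*

*(a) $\mathcal D$ obeys the product rule at $\boldsymbol\gamma$. Also $|\mathcal DF|\le C\|F\|_{C^2}$, and $|\mathcal D\pi_{\boldsymbol\gamma}(t)|\le C|\pi_S(t)|$ for $t\in I$.*

*(b) $\mathcal Dd_{\boldsymbol\gamma}(\tau_k)\le-c\,|\pi_S(\tau_k)\pi_{\boldsymbol\gamma}(\tau_k)|$ for every $k$.*

*(c) If $\mathcal DF<0$ and $\boldsymbol\gamma$ is stationary for $F$, then $\boldsymbol\gamma$ is an unstable collision.*

*Proof.* Order the nodes increasingly. If $\gamma_1\le\tau_1$, delete $\gamma_1$ and take $\mathcal D=\partial_1$. Otherwise, if $\gamma_n\ge\tau_n$, delete $\gamma_n$ and take $\mathcal D=-\partial_n$. In both cases (a) is clear and (b) follows from (11). The direction is feasible, so $\mathcal DF<0$ rules out stationarity, and (c) holds.

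In the remaining case, $\tau_1<\gamma_1\le\gamma_n<\tau_n$. The $n-1$ disjoint, possibly empty, intervals $(\gamma_i,\gamma_{i+1})$ contain at most $n-2$ spikes. One of them, say $(u,v)=(\gamma_i,\gamma_{i+1})$, contains none. Delete $u$ and $v$, and set
$$
\mathcal DF=\psi(v)\,\mathcal C_{i,i+1}F(\boldsymbol\gamma)+\psi[u,v]\,\partial_iF(\boldsymbol\gamma).
$$
For $u<v$ this equals $(\psi(v)\partial_vF-\psi(u)\partial_uF)/(v-u)$. It therefore obeys the product rule, and (b) is Lemma 2. Both facts extend to $u=v$ by continuity; for (b), open the gap on one side by an amount so small that it contains no spike.

By (5), $\psi$ and $\psi'$ are bounded. Together with the identity $\mathcal D\pi_{\boldsymbol\gamma}(t)=-\pi_S(t)\big(\psi(v)+\psi[u,v](t-v)\big)$, this proves (a).

All nodes are interior in this case, so stationarity means $\nabla F=\mathbf 0$. Then $\mathcal DF<0$ gives $\mathcal C_{i,i+1}F<0$, and (15) forces $u=v$. This proves (c). ∎

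The last lemma is the classical test for extended total positivity [13]. For tuples $S,S'$ of length $m$, let $\mathcal G(S;S')$ be the determinant of the matrix with entries $\varphi([s_1,\dots,s_i],[s'_1,\dots,s'_j])$, where divided differences are taken in each variable. Schur's formula gives
$$
h_S(s,t)=\mathcal G(S,s;S,t)\,/\,\mathcal G(S;S). \tag{16}
$$

**Lemma 4 (Wronskian test).** *Let $\varphi$ be a smooth real positive semidefinite kernel on $J$, and put $W_m(s,t)=\det[\partial_s^i\partial_t^j\varphi(s,t)]_{0\le i,j<m}$.*

*(a) If $W_1,\dots,W_n$ have no zeros on $J^2$, then $\mathcal G>0$ for all tuples of length at most $n$. Hence $h_S>0$ for $|S|<n$.*

*(b) Suppose that $\varphi(s,t)=\sum_{i=1}^N\phi_i(s)\phi_i(t)$ with real $\phi_i$, and that for each $m$ no nontrivial combination of $m$ of the $\phi_i$ has a zero of multiplicity at least $m$ in $J$. Then (a) applies with $n=N$.*

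*Proof.* (a) Fix $s$ and apply Lemma A.1 to the functions $\partial_s^i\varphi(s,\cdot)$. This shows that the functions $s\mapsto\varphi(s,[s'_1,\dots,s'_j])$ have nonvanishing Wronskians. A second application gives $\mathcal G(S;S')\ne0$. By connectedness $\mathcal G$ has constant sign, and $\mathcal G(S;S)\ge0$ is a Gram determinant.

(b) The Wronskian of any $m$ of the $\phi_i$ has no zero, so its sign is constant. By the Cauchy–Binet formula, $W_m(s,t)$ is a sum of products of such a Wronskian at $s$ and at $t$. Each product is positive. ∎

## 5 Proof of Main Results

### 5.1 Proof of Theorem 1

Assume (i). If $\boldsymbol\gamma$ is not a permutation of $\boldsymbol\tau$, then $\pi_{\boldsymbol\gamma}(\tau_k)\ne0$ for some $k$. Lemma 3(b) gives $\mathcal D\ell_0<0$. Lemma 3(c) then gives (ii) and the final assertion.

Now assume that (i) fails. We first show that some $h_S$ takes a negative value. Otherwise all of them are nonnegative, and $h_S(s,t)=0$ for some $|S|\le N-1$ and $s<t$. By (12), $h_S(s',t)=0$ for all $s'<s$. Analyticity gives $h_S(t,t)=0$, a contradiction.

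So $h_S(s,t)<0$ for some $s<t$. After a perturbation, $s$, $t$ and the entries of $S$ are all distinct. Choose $s_0\in(s,t)$ with $h_S(s_0,t)=0$. If $|S|$ were $N-1$, the projector $\mathbf P_S^\perp$ would have rank one and $h_S$ would have no zeros. Hence $K:=|S|+1\le N-1$.

Let $I$ be any window containing these points in its interior. Take $\boldsymbol\tau=(S,t)$, with power $1$ on $S$ and power $\varepsilon$ at $t$. Then
$$
2\ell_0(\boldsymbol\gamma)=F(\boldsymbol\gamma)+\varepsilon\,d_{\boldsymbol\gamma}(t),\qquad F(\boldsymbol\gamma)=\sum_{s_i\in S}d_{\boldsymbol\gamma}(s_i).
$$
Put $x(\boldsymbol\gamma)=\sum_j\gamma_j-\sum_{s_i\in S}s_i$. By (3), $F(\boldsymbol\gamma)=0$ exactly when $\boldsymbol\gamma$ is a permutation of $(S,x(\boldsymbol\gamma))$.

Let $\boldsymbol\gamma_\varepsilon$ minimize $\ell_0$ over $\{\boldsymbol\gamma\in I^K:x(\boldsymbol\gamma)\le s_0\}$. Comparison with the point $(S,s)$ and formula (13) give
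$$
F(\boldsymbol\gamma_\varepsilon)\le\varepsilon\,d_{S,s}(t),\qquad d_{\boldsymbol\gamma_\varepsilon}(t)\le d_{S,s}(t)<d_S(t)=d_{S,s_0}(t).
$$
As $\varepsilon\to0$, every limit point of $\boldsymbol\gamma_\varepsilon$ is therefore a permutation of some $(S,x)$ with $x<s_0$. For small $\varepsilon$ the added constraint is inactive, so $\boldsymbol\gamma_\varepsilon$ is a local minimizer on $I^K$. It is spurious because $x(\boldsymbol\tau)=t>s_0$. ∎

### 5.2 Proof of Theorem 2

(a) Up to invertible diagonal factors, the matrix defining $W_m$ is
$$
\mathbf H=\Big[\sum_{n=1}^N|\hat g(f_n)|^2f_n^{\,i+j}e^{\mathsf j2\pi f_n(s-t)}\Big]_{0\le i,j<m}.
$$
Let $m\le N$, let $\mathbf q\in\mathbb C^m$ be nonzero, and put $q(f)=\sum_iq_if^i$. Then
$$
\operatorname{Re}(\mathbf q^{\mathsf H}\mathbf H\mathbf q)=\sum_{n=1}^N|\hat g(f_n)|^2\,|q(f_n)|^2\cos\big(2\pi f_n(s-t)\big).
$$
If $|s-t|<T/(2(N-1))$, every cosine is positive. The polynomial $q$ cannot vanish at all $N$ frequencies, so $\mathbf H$ is invertible. Lemma 4 gives the lower bound.

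When the spectrum concentrates on $f_1$ and $f_N$, the normalized kernel $h_\emptyset=\varphi$ tends to $\cos(\pi(N-1)(s-t)/T)$. This is negative just beyond the stated length, so the bound is the infimum.

For the upper bound, (12) shows that $x\mapsto\varphi(0,x)$ is positive and strictly decreasing on $[0,D(g))$. Since $|\varphi(0,T-x)|=|\varphi(0,x)|$, we must have $D(g)\le T/2$.

(b) Put $x=\pi t/T$. For the Dirac PSF, $\varphi(0,t)=\sin(Nx)/\sin x$ vanishes at $t=T/N$, so $D(g)\le T/N$. The vectors $\mathbf a(nT/N)/\sqrt N$, $1\le n\le N$, form an orthonormal basis. In this basis, the coordinates of $\mathbf a(t)$ for $0<t<T/N$ are
$$
\phi_n(t)=\pm\frac{\sin Nx}{\sqrt N\sin x}\cdot\frac1{z\sin(\pi n/N)-\cos(\pi n/N)},\qquad z=\cot x.
$$
The affine denominators are pairwise non-proportional and have no zeros in this range. A nontrivial combination of $m$ of the $\phi_n$ is thus a nonvanishing function times a nonzero polynomial in $z$ of degree less than $m$. Lemma 4(b) gives $D(g)=T/N$.

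For the binomial spectrum, $\varphi(s,t)=(2\cos(\pi(s-t)/T))^{N-1}$. On $0<t<T/2$ it has the form in Lemma 4(b), with $\phi_n$ a positive multiple of $\cos^{N-1}x\,\tan^{n-1}x$. Up to a common factor, these are distinct real exponentials in the variable $\log\tan x$. A combination of $m$ such exponentials has no zero of multiplicity $m$, by the Vandermonde determinant. Hence $D(g)=T/2$.

(c) The functions $g(t_i-t)$ are multiples of distinct real exponentials in $t$, up to a common positive factor. Lemma 4(b) gives both admissibility and alternation on $\mathbb R$.

For (1), the kernel $\varphi/T$ and its derivatives are Riemann sums. As $T,B\to\infty$, they converge locally uniformly to those of the autocorrelation of $g$. That kernel has the form $w(s)w(t)e^{bst}$ with $w>0$ and $b>0$. Its determinants are $W_m=(w(s)w(t)e^{bst})^m\prod_{i<m}b^i\,i!>0$. Any finite number of the determinants for (1) are therefore eventually nonzero on a neighborhood of the window, and Lemma 4(a) applies. ∎

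### 5.3 Proof of Theorem 3

**Step 1: Decomposition of the objective.** Let $\boldsymbol\gamma^m$ be the nodes in $I_m$. For $\tau_k\in I_m$, put
$$
y_k=\sqrt{p_k}\,\pi_{\boldsymbol\gamma^m}(\tau_k),\qquad H_k=h_{\boldsymbol\gamma^m}(\tau_k,\tau_k),\qquad\mathbf b_k=\mathbf P_{\boldsymbol\gamma}^\perp\mathbf a[\boldsymbol\gamma^m,\tau_k].
$$
Newton's formula gives $\sqrt{p_k}\,\mathbf P_{\boldsymbol\gamma}^\perp\mathbf a(\tau_k)=y_k\mathbf b_k$. Expanding (2), we obtain, up to an additive constant,
$$
2\ell=\sum_ky_k^2H_k+\sum_{k,l}y_ky_l\,e_{kl}+\sum_ky_k\,e_k+e_0. \tag{17}
$$
With $b$ the minimizer in the definition of $\zeta_2$, the error terms are
$$
e_{kk}=\|\mathbf b_k\|^2-H_k,\qquad e_{kl}=\frac{\operatorname{Re}(R_{kl}\mathbf b_l^{\mathsf H}\mathbf b_k)}{\sqrt{p_kp_l}}\quad(k\ne l),
$$
$$
e_k=\frac{2\operatorname{Re}(\mathbf b_k^{\mathsf H}\mathbf Z\mathbf X^{\mathsf H}\mathbf e_k)}{L\sqrt{p_k}},\qquad e_0=-\operatorname{tr}\Big((\mathbf I-\mathbf P_{\boldsymbol\gamma}^\perp)\Big(\frac{\mathbf Z\mathbf Z^{\mathsf H}}L-b\mathbf I\Big)\Big).
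$$
All these functions are symmetric within each window.

Let $\mathbf U$ collect the Newton vectors of $\boldsymbol\gamma^1,\dots,\boldsymbol\gamma^M$. By (5) and the Hermite–Genocchi formula, $\|\mathbf U\|_{C^2}\le C$. By (16), the diagonal blocks of $\mathbf U^{\mathsf H}\mathbf U$ have determinants at least $\Lambda^{-K}$. The other blocks have $C^2$ norm at most $C\mu$. For small $\eta$, the inverse $(\mathbf U^{\mathsf H}\mathbf U)^{-1}$ is therefore bounded in $C^2$.

The quantity $\|\mathbf b_k\|^2$ is a Schur complement of the Gram matrix of $\mathbf U$ and $\mathbf a[\boldsymbol\gamma^m,\tau_k]$. Setting the entries between different windows to zero turns it into $H_k$. Using also $\mathbf I-\mathbf P^\perp_{\boldsymbol\gamma}=\mathbf U(\mathbf U^{\mathsf H}\mathbf U)^{-1}\mathbf U^{\mathsf H}$, we obtain in the $C^2$ norm
$$
\|H_k\|\le C,\quad\|e_{kk}\|\le C\mu,\quad\|e_{kl}\|\le C\theta\ \ (k\ne l),\quad\|e_k\|\le C\zeta_1,\quad\|e_0\|\le C\zeta_2.
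$$
Put $w_0=\sqrt{p_{\min}}\,\Delta^{\lambda-1}$ and $\varrho=w_0\Delta$. The last two conditions in (6) read $Q\zeta_1\le\eta\varrho$ and $\zeta_2\le\eta w_0\varrho$.

**Step 2: Convexity near the ground truth.** Let $w_k=\sqrt{p_k}\prod_l|\tau_k-\tau_l|$, where $l$ runs over the other spikes in the same window. Then $w_k\ge w_0$. Put $\|\mathbf v\|_w^2=\sum_kw_k^2v_k^2$. For $\varepsilon\le1/4$, the box
$$
\mathcal B=\{\boldsymbol\gamma:\ w_k|\gamma_k-\tau_k|\le\varepsilon\varrho\text{ for all }k\}
$$
lies in the interior of $\mathcal I$. Write $y_k=(\tau_k-\gamma_k)\omega_k$. Whenever $\|\boldsymbol\gamma-\boldsymbol\tau\|_\infty\le\Delta/4$, we have $2^{-\lambda}w_k\le|\omega_k|\le2^\lambda w_k$.

Let dots denote derivatives in a direction $\mathbf v$ with $\|\mathbf v\|_w=1$. Since $\|\mathbf v\|_2\le1/w_0=\Delta/\varrho$, on $\mathcal B$ we have $|\dot\omega_k|\le Cw_k/\varrho$ and $|\ddot\omega_k|\le Cw_k/\varrho^2$. Hence
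$$
|y_k|\le C\varepsilon\varrho,\qquad|\dot y_k+v_k\omega_k|\le C\varepsilon,\qquad|\ddot y_k|\le C/\varrho.
$$
Differentiating (17) twice gives
$$
\ddot\ell\ge\sum_kH_k\omega_k^2v_k^2-C\big(\varepsilon+\mu+\theta+\zeta_1/\varrho+\zeta_2/w_0^2\big)\ge\frac{4^{-\lambda}}\Lambda-C(\varepsilon+\eta).
$$
Fix $\varepsilon$ small and take $\eta\le\varepsilon$. Then $\ddot\ell\ge c$ on $\mathcal B$.

**Step 3: Descent everywhere else.** Let $y_*=\max_l|y_l|$, attained at the index $k$. Put $\varepsilon_1=4^{-\lambda}\varepsilon$.

Suppose first that $y_*\le\varepsilon_1\varrho$. Then $|\pi_{\boldsymbol\gamma^m}(\tau_l)|\le(\Delta/4)^{K_m}$ for each $\tau_l\in I_m$. Every spike thus has a node of its window within $\Delta/4$, and different spikes have different nodes. After relabeling, $w_l|\gamma_l-\tau_l|\le2^\lambda y_*\le\varepsilon\varrho$. So a permutation of $\boldsymbol\gamma$ lies in $\mathcal B$.

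Now let $y_*>\varepsilon_1\varrho$. Let $\delta>0$ be the distance from $\tau_k$ to the nearest node of its window. We distinguish two cases, using a constant $\varepsilon_2\le1/2$.

*Case A: $\delta\le\varepsilon_2\Delta$.* Move that node toward $\tau_k$ at unit speed. Then $\dot y_k=-y_k/\delta$, while $|\dot y_l|\le2y_*/\Delta$ for $l\ne k$. By (17),
$$
2\dot\ell\le-\frac{2y_*^2}{\Lambda\delta}+C\Big(\frac{y_*^2}\Delta+\frac{\eta y_*^2}\delta+\frac{\eta\varrho y_*}\delta+\frac{\eta\varrho^2}\Delta\Big)\le-\frac{y_*^2}\delta\Big(\frac2\Lambda-C\varepsilon_2-\frac{C\eta}{\varepsilon_1^2}\Big).
$$
Fix $\varepsilon_2$ small. For small $\eta$ the right side is negative, so $\boldsymbol\gamma$ is not stationary. From here on, $\varepsilon_1$ and $\varepsilon_2$ are absorbed into the constants.

*Case B: $\delta>\varepsilon_2\Delta$.* Apply Lemma 3 in the window of $\tau_k$, holding all other nodes fixed. Put $z_l=\sqrt{p_l}\,|\pi_S(\tau_l)|$ for the spikes in this window and $z_l=0$ for the others. Let $\Gamma=\sum_l|y_l|z_l$. Then
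$$
\mathcal D\sum_ly_l^2H_l\le-c\,\Gamma,\qquad|\mathcal Dy_l|\le Cz_l,\qquad y_*\le Cz_k,\qquad\Gamma\ge y_*z_k. \tag{18}
$$
Every node $x$ and spike $\tau_l$ in this window satisfy $|\tau_k-x|>\varepsilon_2\Delta$, and hence $|\tau_l-x|\le(\chi/\varepsilon_2)|\tau_k-x|$. Since $|S|\le\lambda-1$, we get $z_k\ge cw_0$ and
$$
\max_lz_l\le CQz_k,\qquad\Gamma\ge c\,w_0\varrho. \tag{19}
$$
The product rule now bounds the error terms of (17):
$$
\begin{aligned}
|\mathcal D(y_l^2e_{ll})|&\le C\mu\,(|y_l|z_l+y_*^2)\le C\eta\Gamma,\\
|\mathcal D(y_ly_{l'}e_{ll'})|&\le C\theta Q\,y_*z_k\le C\eta\Gamma\qquad(l\ne l'),\\
|\mathcal D(y_le_l)|&\le C\zeta_1Qz_k\le C\eta\varrho z_k\le C\eta\Gamma,\\
|\mathcal De_0|&\le C\eta w_0\varrho\le C\eta\Gamma.
\end{aligned}
$$
Thus $\mathcal D\ell<0$ for small $\eta$. By Lemma 3(c), if $\boldsymbol\gamma$ is stationary then it is an unstable collision.

**Step 4: Conclusion.** A global minimizer exists by compactness. By Step 3, one of its permutations, $\boldsymbol\gamma_\star$, lies in $\mathcal B$. By Step 2 it is the only stationary point in $\mathcal B$. Every stationary point outside the permutations of $\mathcal B$ is an unstable collision.

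At $\boldsymbol\tau$ all $y_k$ vanish, so (17) gives $|\dot\ell(\boldsymbol\tau)|\le C(\zeta_1+\zeta_2/w_0)$ when $\|\mathbf v\|_w=1$. Strong convexity yields $\|\boldsymbol\gamma_\star-\boldsymbol\tau\|_w\le C(\zeta_1+\zeta_2/w_0)$. Dividing by $w_0$ gives (7). ∎

### 5.4 Proof of Theorem 4

**Convergence to a stationary point.** We adapt the standard Łojasiewicz argument [20]. In this part, constants $C'$ may depend on $\ell$ and $\alpha$. Let $\tilde{\boldsymbol\gamma}^{(n)}$ be the projected point in (8), and put
$$
\mathbf s_n=\tilde{\boldsymbol\gamma}^{(n)}-\boldsymbol\gamma^{(n)},\qquad q_n=-\nabla\ell(\boldsymbol\gamma^{(n)})^{\mathsf T}\mathbf s_n.
$$
The projection inequality gives $q_n\ge\|\mathbf s_n\|^2/(2\alpha)\ge\nu\|\mathbf s_n\|^2$. Taylor's formula then gives
$$
\ell(\boldsymbol\gamma^{(n)})-\ell(\boldsymbol\gamma^{(n+1)})\ge q_n/4,\qquad\ell(\boldsymbol\gamma^{(n)})-\ell(\tilde{\boldsymbol\gamma}^{(n)})\le2q_n.
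$$
Hence $q_n\to0$ and $\mathbf s_n\to\mathbf 0$, and any cluster point $\boldsymbol\gamma^\infty$ is stationary. Put $E_n=\ell(\boldsymbol\gamma^{(n)})-\ell(\boldsymbol\gamma^\infty)$. We may assume $E_n>0$, since otherwise the sequence is eventually constant.

The vector $-\nabla\ell(\boldsymbol\gamma^{(n)})-\mathbf s_n/(2\alpha)$ is normal to $\mathcal I$ at $\tilde{\boldsymbol\gamma}^{(n)}$. If $n$ is large and $\boldsymbol\gamma^{(n)}$ is near $\boldsymbol\gamma^\infty$, Lemma A.2 therefore gives
$$
E_n\le2q_n+C'\|\mathbf s_n\|^{1/\vartheta}\le C'q_n^{1/(2\vartheta)}.
$$
Consequently,
$$
\|\mathbf s_n\|\le C'\sqrt{q_n}\le C'\,\frac{E_n-E_{n+1}}{E_n^\vartheta}\le C'\big(E_n^{1-\vartheta}-E_{n+1}^{1-\vartheta}\big).
$$
The right side telescopes. Once a late iterate is close enough to $\boldsymbol\gamma^\infty$, the sequence stays nearby and has finite length. It therefore converges to $\boldsymbol\gamma^\infty$.

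**Avoidance of collisions.** Let $\gamma_i<\gamma_j$ share a window. By (15), the gradient step inside $\Pi$ multiplies their difference by $1-2\alpha\,\mathcal C_{ij}\ell\ge0$. Projection onto an interval is monotone, so (8) retains at least half of the difference. The nodes thus remain distinct.

Suppose that $\boldsymbol\gamma^\infty$ is an unstable collision of the nodes $i$ and $j$. For large $n$, the projection is inactive in these two coordinates, and $\mathcal C_{ij}\ell(\boldsymbol\gamma^{(n)})<0$. Their nonzero difference is then multiplied by $1-\alpha\,\mathcal C_{ij}\ell>1$ at each step, so it cannot tend to zero. This is a contradiction.

By Theorem 3, $\boldsymbol\gamma^\infty$ is a permutation of $\boldsymbol\gamma_\star$. The positive definite Hessian there gives the eventual linear rate.

**One window.** Let $M=1$, and suppose that $\gamma_j$ is the left endpoint. No permutation of $\boldsymbol\gamma$ lies in $\mathcal B$, so $y_*=|y_k|>\varepsilon_1\varrho$. Take $\mathcal D=\partial_j$, and let $S$ consist of the other nodes. Then (18) holds by (11).

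We have $z_l=|y_l|/(\tau_l-\gamma_j)$ and $\tau_l-\gamma_j\ge\Delta$, so $z_l\le\chi z_k\le Qz_k$. Since $S$ has $K-1$ entries, some spike is at distance at least $\Delta/2$ from all of them. This gives $\Gamma\ge cw_0\varrho$. Hence (19) holds too, and the estimates of Case B give $\partial_j\ell<0$. Symmetrically, $\partial_j\ell>0$ at the right endpoint.

With the other nodes fixed, the map $\gamma_j\mapsto\gamma_j-2\alpha\,\partial_j\ell$ is nondecreasing because $2\alpha\nu\le1$. It moves both endpoints inward, so it maps the window into itself. ∎

### 5.5 Proof of Theorem 5

(a) Stack $\mathbf X$ and $\mathbf Z$, normalize the rows to unit variance, and apply Lemma A.3 in dimension $K+N\le2N$. Put $\beta=\sqrt{(N+u)/L}$. With probability at least $1-2e^{-u}$, the empirical powers are within a factor of two of the variances, and
$$
\theta\le C\beta,\qquad\zeta_1\le C\sigma\beta,\qquad\zeta_2\le C\sigma^2\beta.
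$$
For a large enough constant, (9) implies (6) and makes the right side of (7) smaller than $\Delta/4$.

(b) Center the points $t_i=t_0+i\Delta/2$, $0\le i\le2K-1$, in the window. Assign the variance $\binom{2K-1}i$ to $t_i$. The two configurations consist of the even and the odd indices. Their ordered locations differ by $\Delta/2$ in every coordinate. Let $\boldsymbol\Sigma_0$ and $\boldsymbol\Sigma_1$ be their snapshot covariances.

List the points as $s_1,\dots,s_{2K}$, with the even ones first. The matrix $\boldsymbol\Sigma_0-\boldsymbol\Sigma_1$ is a finite difference of $\mathbf a\mathbf a^{\mathsf H}$ of order $2K-1$. The Leibniz rule for divided differences gives
$$
\boldsymbol\Sigma_0-\boldsymbol\Sigma_1=-(2K-1)!\,(\Delta/2)^{2K-1}\sum_{i=1}^{2K}\mathbf a[s_1,\dots,s_i]\;\mathbf a[s_i,\dots,s_{2K}]^{\mathsf H}.
$$
Here derivatives of $\mathbf a$ up to order $2K-1$ appear, so for this part we take $\Lambda$ to bound them as well. Since both covariances dominate $\sigma^2\mathbf I$, each factor has norm at most $C/\sigma$ after multiplication by $\boldsymbol\Sigma_0^{-1/2}$ or $\boldsymbol\Sigma_1^{-1/2}$.

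For $i\le K$, the left factor is a combination of $\mathbf a(s_1),\dots,\mathbf a(s_K)$ with coefficients bounded by $C\Delta^{1-K}$. Each of these vectors satisfies $\|\boldsymbol\Sigma_0^{-1/2}\mathbf a(s_j)\|\le1$. For $i>K$, the same holds for the right factor with $\boldsymbol\Sigma_1$. The symmetrized Kullback–Leibler divergence of one snapshot is therefore
$$
\big\|\boldsymbol\Sigma_0^{-1/2}(\boldsymbol\Sigma_0-\boldsymbol\Sigma_1)\boldsymbol\Sigma_1^{-1/2}\big\|_{\mathrm F}^2\le C\min\Big(\frac{\Delta^{2K}}{\sigma^2},\frac{\Delta^{4K-2}}{\sigma^4}\Big).
$$
Under the assumed bound on $L$, Pinsker's inequality makes the total variation distance between the two laws of $\mathbf Y$ at most $1/3$. The two events on which an estimator is within less than $\Delta/4$ of each configuration are disjoint. One of the two failure probabilities is thus at least $1/3$. ∎

## 6 Discussion

For uncorrelated sources, the region from which gradient descent converges is governed by a sign property of the PSF. Its size does not shrink with the separation or the dynamic range. An initialization only has to place the right number of distinct nodes in each window.

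The results have limits. The windows and their spike counts must be known, and the sources must be weakly correlated. The constants for finite data depend on $K$ and have not been optimized. Theorem 4 does not bound the number of iterations before the linear phase.

Three questions remain open. The first is the largest admissible correlation, which Section 3.3 shows to be below one. The second is whether some PSF has no spurious minima on the whole torus, where there are no endpoints and Theorem 1 does not apply. The third is whether alternation of a translation-invariant kernel on the whole line forces it to be a Pólya frequency function.

## Appendix A: Prior Art Used in the Proofs

**Lemma A.1** ([14]; see also [13]). *Let $\phi_1,\dots,\phi_n$ be smooth real functions on an interval. Suppose that the Wronskian of $\phi_1,\dots,\phi_m$ has no zero for each $m\le n$. Then $\det\big[\phi_i[t_1,\dots,t_j]\big]_{i,j\le m}\ne0$ for all $m\le n$ and all $t_1,\dots,t_m$ in the interval, with repetitions allowed.*

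**Lemma A.2** (a special case of [19, Theorem 3.1]). *Let $F$ be real analytic near a compact box, and let $\mathbf x_0$ be a stationary point of $F$ on the box. There are $\vartheta\in[1/2,1)$ and $C'$ such that*
$$
|F(\mathbf x)-F(\mathbf x_0)|^\vartheta\le C'\|\nabla F(\mathbf x)+\mathbf n\|
$$
*for all $\mathbf x$ in the box near $\mathbf x_0$ and all $\mathbf n$ in the normal cone of the box at $\mathbf x$.*

**Lemma A.3** ([21, Theorem 4.6.1], applied to real and imaginary parts). *Let $\mathbf W\in\mathbb C^{d\times L}$ have independent standard circular Gaussian entries, and let $L\ge d+u$. With probability at least $1-2e^{-u}$, we have $\|\mathbf W\mathbf W^{\mathsf H}/L-\mathbf I\|\le C_0\sqrt{(d+u)/L}$, where $C_0$ is an absolute constant.*
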